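# A short proof of convergence rates for the Bayesian approach to finite-dimensional Gaussian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofinger and Pikkarainen combined the metrics of Ky Fan and Prokhorov to measure how fast the posterior distribution of a linear inverse problem approaches the minimum norm solution. We give a short proof of their convergence theorem and of both their rate theorems. The assumptions are theirs: the dimension is finite, the noise and the prior are normal with scalar covariance matrices, the prior mean is orthogonal to the null space, and the prior variance is suitably coupled to the noise level. The second rate also requires a Hölder source condition. The proof averages the posterior over the data. This average is normal and its covariance never exceeds that of the prior, so one tail estimate suffices and no lifting theorem is needed.

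## 1 Introduction

Consider the equation

$$y=Ax \tag{1}$$

for a given, possibly ill-conditioned or rank-deficient matrix $A\in\mathbb R^{m\times n}$. Its least squares solution of minimum norm, $x^\dagger=A^\dagger y$, is characterized by

$$A^TAx^\dagger=A^Ty,\qquad x^\dagger\in(\ker A)^\perp. \tag{2}$$

Suppose that $y$ is observed with noise of distribution $\mathcal N(0,\sigma^2I)$ and that the unknown is given the prior $\mathcal N(x_0,\gamma^2I)$. The posterior distribution $\mu_{\rm post}$ depends on the noise and is therefore a random measure. Hofinger and Pikkarainen [7] studied its distance $\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})$ from the point measure at $x^\dagger$, where $\rho_{\rm K}$ is the Ky Fan metric built on the Prokhorov metric.

Their main results are theorems 13, 15 and 18 of [7]. Let $x_0\in(\ker A)^\perp$ and let $\gamma$ be chosen appropriately as a function of $\sigma$. Then the distance tends to zero with $\sigma$, and it can be made of order $(\sigma\sqrt{\log(1/\sigma)})^{2/3}$. Under a source condition of order $\nu\in[0,1]$, they obtain the exponent $2\nu/(2\nu+1)$ with a constant independent of $A$.

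The proof in [7] first fixes the data. It splits the Prokhorov distance by the triangle inequality and bounds the effect of the noise on the posterior mean by Tikhonov theory. A lifting theorem then transfers the bound to the Ky Fan metric. Two distances remain, one for the noise and one for the spread of the posterior, and both are estimated through incomplete gamma functions.

Lifting is also the method of Bochkina and Green [3] and of Bochkina [2], who allow non-normal models, and it is developed further in [5]. Related results are in [10], which we could not consult for a detailed comparison. The shortest earlier route known to us is the proof of [7] with its gamma function estimates replaced by [2, lemma 2]. That substitution leaves the other steps in place.

In this paper, we average over the data first. The averaged posterior is a single normal distribution, and a matrix identity shows that its covariance is at most $\gamma^2I$ (proposition 1). By Markov's inequality, the tail of this distribution controls both metrics at once (lemma 4). For $\sigma>0$ and $0<\gamma\le1$ the outcome is

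$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\le\|\text{bias of the posterior mean}\|+\gamma\sqrt{2n+8\log(1/\gamma)},$$

and the three theorems follow by substitution. The splitting, the noise propagation bound, the lifting theorem and the separate estimates for the two distances all drop out.

Averaging over the data and applying Markov's inequality is a standard device in the theory of posterior contraction, where it is applied to second moments; see Knapik, van der Vaart and van Zanten [9] and Agapiou and Mathé [1]. It is also known that the variance of the posterior mean is dominated by the spread of the posterior (see [1, proposition 2.1] and the references there). The Chernoff bound and the bias estimate [4] used below are classical. Our contribution is to apply the device to the whole averaged distribution, which gives the Ky Fan rates of [7] with no loss.

## 2 The posterior distribution and its average

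In this section, we fix the model and compute the averaged posterior. As in [7], the exact data $y$ are fixed and the measurement is

$$Y=y+E,\qquad E\sim\mathcal N(0,\sigma^2I),$$

on a probability space $(\Omega,\mathcal F,\mathbb P)$. The prior is $\mathcal N(x_0,\gamma^2I)$, where $x_0\in\mathbb R^n$ and $\sigma,\gamma>0$. These assumptions hold throughout. Put

$$\alpha:=\sigma^2/\gamma^2,\qquad R:=\alpha\,(A^TA+\alpha I)^{-1}.$$

The matrix $R$ is symmetric, its eigenvalues lie in $(0,1]$, and

$$\alpha^{-1}RA^TA=I-R. \tag{3}$$

The posterior density is proportional to $\exp\big(-\|Y-Ax\|^2/(2\sigma^2)-\|x-x_0\|^2/(2\gamma^2)\big)$. Completing the square gives the familiar formula (cf. [8, theorem 3.7])

$$\mu_{\rm post}=\mathcal N(X_{\rm post},\gamma^2R),\qquad X_{\rm post}=\alpha^{-1}RA^TY+Rx_0. \tag{4}$$

We define the *averaged posterior* by $\bar\mu(B):=\mathbb E\,\mu_{\rm post}(B)$ for Borel sets $B\subset\mathbb R^n$.

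**Proposition 1.** *Let $b:=R(x_0-x^\dagger)$. Then*

$$\bar\mu=\mathcal N\Big(x^\dagger+b,\ \gamma^2\big(I-(I-R)^2\big)\Big).$$

*In particular, the covariance matrix of $\bar\mu$ is at most $\gamma^2I$.*

*Proof.* By Fubini's theorem, $\bar\mu$ is the distribution of $X_{\rm post}+W$, where $W\sim\mathcal N(0,\gamma^2R)$ is independent of $E$. By (2), (3) and (4),

$$X_{\rm post}=(I-R)x^\dagger+Rx_0+\alpha^{-1}RA^TE=x^\dagger+b+\alpha^{-1}RA^TE.$$

Hence $X_{\rm post}+W$ is normal with mean $x^\dagger+b$. Using (3) again, its covariance matrix is

$$\sigma^2\alpha^{-2}RA^TAR+\gamma^2R=\gamma^2(I-R)R+\gamma^2R=\gamma^2\big(I-(I-R)^2\big).\qquad\square$$

## 3 The two metrics and the averaged posterior

We now recall the metrics and relate them to $\bar\mu$.

**Definition 2** (Prokhorov metric)**.** *For Borel probability measures $\mu_1,\mu_2$ on $\mathbb R^n$, let*

$$\rho_{\rm P}(\mu_1,\mu_2):=\inf\{\varepsilon>0:\ \mu_1(B)\le\mu_2(B^\varepsilon)+\varepsilon\ \text{ for all Borel sets }B\},$$

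*where $B^\varepsilon:=\{z:\operatorname{dist}(z,B)<\varepsilon\}$.*

**Definition 3** (Ky Fan metric)**.** *For random probability measures $\mu_1,\mu_2$ on $\mathbb R^n$, let*

$$\rho_{\rm K}(\mu_1,\mu_2):=\inf\{\varepsilon>0:\ \mathbb P(\rho_{\rm P}(\mu_1,\mu_2)>\varepsilon)<\varepsilon\}.$$

Translating a measure by $u$ moves it by at most $\|u\|$ in $\rho_{\rm P}$. Thus $\mu_{\rm post}$ is a continuous function of $X_{\rm post}$, and definition 3 applies to it.

**Lemma 4.** *Let $\varepsilon>0$ and $D:=\{z:\|z-x^\dagger\|\ge\varepsilon\}$. If $\bar\mu(D)<\varepsilon^2$, then $\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\le\varepsilon$.*

*Proof.* Every Borel set $B$ satisfies either $x^\dagger\in B^\varepsilon$ or $B\subset D$. In both cases

$$\mu_{\rm post}(B)\le\delta_{x^\dagger}(B^\varepsilon)+\mu_{\rm post}(D).$$

So $\mu_{\rm post}(D)\le\varepsilon$ implies $\rho_{\rm P}(\mu_{\rm post},\delta_{x^\dagger})\le\varepsilon$. By Markov's inequality,

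$$\mathbb P\big(\rho_{\rm P}(\mu_{\rm post},\delta_{x^\dagger})>\varepsilon\big)\le\mathbb P\big(\mu_{\rm post}(D)>\varepsilon\big)\le\frac{\bar\mu(D)}{\varepsilon}<\varepsilon.\qquad\square$$

## 4 Convergence and convergence rates

All results of this section come from the following estimate.

**Theorem 5.** *For all $x_0\in\mathbb R^n$, $\sigma>0$ and $0<\gamma\le1$,*

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\le\|R(x^\dagger-x_0)\|+\gamma\sqrt{2n+8\log(1/\gamma)}. \tag{5}$$

*Proof.* Put $t:=\sqrt{2n+8\log(1/\gamma)}$ and $\varepsilon:=\|b\|+\gamma t$, so that $\varepsilon\ge\gamma$. Let $D$ be as in lemma 4. By proposition 1, $\bar\mu$ is the distribution of $x^\dagger+b+\gamma S\zeta$, where $\zeta\sim\mathcal N(0,I)$ in $\mathbb R^n$ and $S$ is a matrix with $\|S\|\le1$. This vector lies in $D$ only if $\|\zeta\|\ge t$. Since $\mathbb E\,e^{\|\zeta\|^2/4}=2^{n/2}$, we get

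$$\bar\mu(D)\le\mathbb P(\|\zeta\|\ge t)\le2^{n/2}e^{-t^2/4}=(2/e)^{n/2}\gamma^2<\varepsilon^2.$$

Lemma 4 completes the proof. $\square$

The first term in (5) is deterministic. We bound it in the usual way.

**Definition 6.** *Let $0\le\nu\le1$ and $\tau>0$. The* source condition of order $\nu$ with bound $\tau$ *holds if*

$$x^\dagger-x_0=(A^TA)^\nu v\quad\text{for some }v\in\mathbb R^n\text{ with }\|v\|\le\tau. \tag{6}$$

The eigenvalues of the symmetric matrix $R(A^TA)^\nu$ have the form $\alpha\lambda^\nu/(\alpha+\lambda)$ with $\lambda\ge0$. They are at most $\alpha^\nu$, because $\alpha^{1-\nu}\lambda^\nu\le\alpha+\lambda$. Hence (5) and (6) give

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\le\tau\Big(\frac\sigma\gamma\Big)^{2\nu}+\gamma\sqrt{2n+8\log(1/\gamma)}\qquad(0<\gamma\le1). \tag{7}$$

If $x_0\in(\ker A)^\perp$, then $x^\dagger-x_0$ belongs to $(\ker A)^\perp=\operatorname{ran}(A^TA)$. In that case (6) holds automatically with $\nu=1$ and some $\tau$ that does not depend on $\sigma$ or $\gamma$.

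The next two theorems contain the main results of [7].

**Theorem 7.** *Let $x_0\in(\ker A)^\perp$, and let $\gamma=\gamma(\sigma)$ satisfy $\sigma/\gamma\to0$ and $\gamma\to0$ as $\sigma\to0$. Then*

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\to0\quad\text{as }\sigma\to0.$$

*Proof.* Both terms in (7), taken with $\nu=1$, tend to zero. $\square$

To state the rates, fix any constants $C>0$ and $\kappa\ge1$, and for small $\sigma$ write

$$\ell=\ell(\sigma):=\sqrt{-\log(C\sigma^{2\kappa})}.$$

The logarithmic factors in [7] are of this form. There $\kappa=\max\{1,k-2\}$, and $C=2\pi/(k+1)^2$ for odd $k$ and $C=2^k/k^2$ for even $k$. One takes $k=m$ in their convergence theorem and $k=\max\{m,n\}$ in their rate theorems.

Theorem 13 of [7] assumes $\sigma/\gamma\to0$ and $\gamma\ell\to0$. Since $\ell\to\infty$, it follows from theorem 7. The weaker condition $\gamma\to0$ also appears in [3, section 3.1].

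**Theorem 8.** *(i) Assume the source condition (6) with $0\le\nu\le1$. Let $\gamma=\gamma(\sigma)$ satisfy*

$$c_1g\le\gamma\le c_2g,\qquad g:=\big(\sigma^{2\nu}/\ell\big)^{\frac1{2\nu+1}}, \tag{8}$$

*with constants $0<c_1\le c_2$. Then*

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\le\Big(\tau c_1^{-2\nu}+\tfrac52c_2\Big)(\sigma\ell)^{\frac{2\nu}{2\nu+1}} \tag{9}$$

*for all $\sigma<\sigma_0$, where $\sigma_0>0$ depends only on $n,\nu,C,\kappa,c_1,c_2$.*

*(ii) Assume only that $x_0\in(\ker A)^\perp$, and let $\gamma$ lie between two positive constant multiples of $(\sigma^2/\ell)^{1/3}$. Then*

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})=\mathcal O\big((\sigma\ell)^{2/3}\big)\quad\text{as }\sigma\to0.$$

*Proof.* By the definition of $g$,

$$\sigma/g=(\sigma\ell)^{\frac1{2\nu+1}},\qquad g\ell=(\sigma\ell)^{\frac{2\nu}{2\nu+1}}. \tag{10}$$

As $\sigma\to0$, both $g$ and $\sigma/g$ tend to zero, so $\sigma\le\gamma\le1$ for small $\sigma$. Moreover, $\ell^2\ge2\log(1/\sigma)-\log C$ for $\sigma\le1$. Therefore

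$$2n+8\log(1/\gamma)\le2n+8\log(1/\sigma)\le\tfrac{25}4\ell^2$$

for small $\sigma$. These smallness requirements involve only $n,\nu,C,\kappa,c_1,c_2$. Now (7) becomes

$$\rho_{\rm K}(\mu_{\rm post},\delta_{x^\dagger})\le\tau(\sigma/\gamma)^{2\nu}+\tfrac52\gamma\ell, \tag{11}$$

and inserting (8) and (10) gives (9). Part (ii) is the case $\nu=1$. $\square$

Parts (i) and (ii) yield theorems 18 and 15 of [7], respectively. In part (i), neither the constant nor $\sigma_0$ depends on the entries of $A$. Inequality (11) is the final estimate in the proof of [7, theorem 18], with the same constant $5/2$.

**Remark 9.** Let $x_0$ be arbitrary and let $P$ be the orthogonal projection onto $\ker A$. The proofs use only that $A^TAx^\dagger=A^Ty$ and, in theorems 7 and 8(ii), that $x^\dagger-x_0\in(\ker A)^\perp$. The vector $x^\dagger+Px_0$ has both properties. Hence these two results hold for every $x_0$ with the limit $\delta_{x^\dagger+Px_0}$. This recovers [7, remark 14].

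**Remark 10.** Second moments alone do not give these rates through lemma 4. Let $M:=\int\|z-x^\dagger\|^2\,\bar\mu(\mathrm dz)$ be the squared posterior contraction of [1]. Chebyshev's inequality and lemma 4 give only $\rho_{\rm K}\le M^{1/4}$, in analogy with the known bound of the Prokhorov metric by the square root of the Wasserstein metric [6]. Knowing that $\bar\mu$ is normal is what avoids this loss.

## 5 Conclusions

We have derived the convergence and rate theorems of [7] from one covariance identity, Markov's inequality and one Chernoff bound, together with the standard bias estimate. The intermediate results of [7], including its lifting theorem and its theorem 11, are bypassed rather than reproved. Their place is taken by (5). This bound is explicit, holds at every noise level provided $\gamma\le1$, and does not involve the number $m$ of measurements.

The setting is the same as in [7]. The bound (5) grows with $n$ and does not extend to infinite dimensions. Lemma 4 makes no use of normality, but proposition 1 does, so the argument does not cover the non-normal models of [2, 3].
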